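\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=3cm]{geometry}
\usepackage{enumitem}
\usepackage{parskip}
\usepackage{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Mo}{\mathcal{M}^{\circ}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title[HRGD with curved constraints]
{The Complexity of Hessian--Riemannian Gradient Descent with Curved Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study Hessian--Riemannian gradient descent, the explicit scheme
$\theta_{k+1}=\theta_k-\tau_k\nabla^2h(\theta_k)^{-1}\nabla L(\theta_k)$,
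on feasible sets with a curved boundary. We consider smooth convex programs,
semidefinite constraints included, with a compact feasible set and a strictly
feasible starting point. The function $h$ is strongly convex and is built from
the kernel with $K''(s)=s^{-1-\beta}$, $0\le\beta<1$. Suitable step sizes keep
the iterates feasible without line search and reach accuracy $\epsilon$ in
$O(1/\epsilon)$ iterations for $\beta\ge1/2$, in
$O(\epsilon^{-(1-\beta)/\beta})$ iterations for $0<\beta<1/2$, and in
$e^{O(1/\epsilon)}$ iterations for the entropy $\beta=0$. For $\beta\le1/2$, no
choice of positive step sizes improves these orders in the worst case, although
mirror descent with the same $h$ needs only $O(1/\epsilon)$ iterations. Small
constant steps succeed on every program in the class if and only if
$\beta\ge1/2$, and on every one with a single strongly concave constraint if and
only if $\beta>1/3$. For $\beta\ge1/2$, the $O(1/\epsilon)$ bound extends to the
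energy-adaptive method AEPG with a small base step and sufficient initial energy.
\end{abstract}

\maketitle

\section{Introduction}\label{intro}

We analyze preconditioned gradient descent for the convex program
\begin{equation}\label{prob}
\min_{\theta\in\M}L(\theta),\qquad \M=\{\theta\in\R^n\;|\;U(\theta)\succeq0\}.
\end{equation}
The objective $L$ is smooth and convex, and $U$ is a concave map into the
symmetric $m\times m$ matrices. A diagonal $U$ describes $m$ convex inequality
constraints, and an affine $U$ describes a linear matrix inequality.

One way to enforce the constraint is to use a metric that blows up at
$\partial\M$. Following \cite{ABB04,LNTY23}, we take the Hessian of
\begin{equation}\label{h}
h(\theta)=\tr K_\beta(U(\theta))+\tilde h(\theta),\qquad
K_\beta(s)=\begin{cases}s\ln s-s,&\beta=0,\\[1mm]
-\dfrac{s^{1-\beta}}{\beta(1-\beta)},&0<\beta<1,\end{cases}
\end{equation}
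where $\tilde h$ is a smooth convex correction, possibly zero. In both cases
$K_\beta''(s)=s^{-1-\beta}$. Along the flow
$\dot\theta=-\nabla^2h(\theta)^{-1}\nabla L(\theta)$, the error in $L$ is
$O(1/t)$ \cite{ABB04}.

The flow has two standard discretizations. Mirror descent,
\begin{equation}\label{md}
\nabla h(\theta_{k+1})=\nabla h(\theta_k)-\tau_k\nabla L(\theta_k),
\end{equation}
has error $O(1/k)$ for every $\beta$ when $h$ is strongly convex
\cite{BBT17,LFN18}. However, each of its steps is a nonlinear convex program over
$\M$. Hessian--Riemannian gradient descent (HRGD),
\begin{equation}\label{hrgd}
\theta_{k+1}=\theta_k-\tau_k\nabla^2h(\theta_k)^{-1}\nabla L(\theta_k),
\qquad\tau_k>0,
\end{equation}
solves only one linear system per step.

Liu, Nurbekyan, Tian and Yang \cite{LNTY23} proposed to choose $\tau_k$ through
an energy variable. Their method, AEPG, is formulated for concave inequality
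constraints and is tested with the entropy kernel $K_0$. Its analysis assumes
feasible iterates and a uniformly bounded metric, which excludes convergence to
$\partial\M$. The theory for inequality constraints is left there for future
work. We address the following question:

\begin{center}
{\sl For which kernels does the explicit scheme keep the rate of the flow,\\
and can an adaptive step size make up for a poor kernel?}
\end{center}

The curvature of $\partial\M$ decides the answer, as the following heuristic
shows. In the worst case the flow needs time $1/\epsilon$ to reach error
$\epsilon$. By then, the slack $u$ of an active constraint satisfies
$|K_\beta'(u)|\approx1/\epsilon$. To halve the error, the point may still have to
travel a distance $\sqrt\epsilon$ along the boundary. A straight tangential step
of length $s$ uses up slack of order $s^2$, so this journey takes at least
$\epsilon/u$ steps. We prove that this count is a lower bound for every step size
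rule, and that it is attained for $\beta\le1/2$.

\subsection{Contributions}
Our results concern programs with $U\in C^4$, compact $\M$, a strictly feasible
starting point, strongly convex $h$, and convex $L$ with a locally Lipschitz
gradient; see Section~\ref{assum}.
\begin{enumerate}[leftmargin=*]
\item {\bf Convergence rates.} With suitable steps, HRGD stays strictly feasible
and has error $O(1/k)$ for $\beta\ge1/2$, $O(k^{-\beta/(1-\beta)})$ for
$0<\beta<1/2$, and $O(1/\ln k)$ for $\beta=0$ (Theorem~\ref{rate}). We assume no
self-concordance, strict complementarity, or independence of the active
constraints. For $\beta\ge1/2$, AEPG has error $O(1/k)$ if its base step is small
and its initial energy is large enough (Theorem~\ref{aepg}).
\item {\bf Matching lower bounds.} For $\beta\le1/2$, these orders are optimal in
the worst case over all positive step sizes, even those chosen with full
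knowledge of the problem (Corollary~\ref{sharp}). Convex quadratics in three
variables suffice. For the entropy, including the von Neumann entropy, this
separates \eqref{hrgd} from \eqref{md} exponentially.
\item {\bf Two thresholds.} Small constant steps succeed on all programs in the
class exactly when $\beta\ge1/2$. For a single strongly concave constraint, the
exact condition is $\beta>1/3$ (Theorem~\ref{thresh}).
\item {\bf The entropy kernel on a benchmark.} On the disc problem of
\cite{LNTY23}, AEPG with the entropy kernel and a fraction-to-the-boundary line
search does not converge to the solution, unless an iterate lies exactly on the
symmetry axis (Theorem~\ref{bench}).
\end{enumerate}

\subsection{Review of Related Literature}
The continuous theory, including its Bregman Lyapunov function, is due to
Alvarez, Bolte and Brahic \cite{ABB04}. Scheme \eqref{hrgd} is natural gradient
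descent \cite{A98} in the variable $\theta$, while \eqref{md} is natural gradient
descent in the variable $\nabla h(\theta)$ \cite{RM15}. The two are compared as
discretizations of one flow in \cite{GWS21}. Matrix versions of the kernels
$K_\beta$ appear, with exact mirror steps, in \cite{ALO15}. The energy step size
originates in \cite{LT20}.

The closest convergence results for \eqref{hrgd} concern polyhedra. Tseng, Bomze
and Schachinger \cite{TBS11} treat power kernels, and Bomze, Mertikopoulos,
Schachinger and Staudigl \cite{BMSS19} treat general separable kernels. Both use
line searches and obtain rates for quadratic objectives. For the logarithmic
barrier, \eqref{hrgd} is Dikin's affine scaling method \cite{Di67}. Muramatsu
\cite{Mu98} showed that its usual short-step and long-step versions can converge
to a nonoptimal point of a semidefinite program. His example concerns one kernel
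and particular step rules. Our lower bound is quantitative and covers every step
rule.

For nonpolyhedral sets, complexity bounds are available when a barrier is added
to the objective \cite{DSU19,HY18}. The resulting steps contain a centering term,
which pushes the iterates away from the boundary. Scheme \eqref{hrgd} has no such
term. We know of no earlier matching upper and lower bounds for it with the
kernels \eqref{h} on curved sets.

We use three classical ideas: measuring a step relative to the slack
\cite{Di67,NN94}, the three-point identity for Bregman divergences \cite{CT93},
and the second-order loss of feasibility that also causes the Maratos effect
\cite{NW06}. Our upper bounds rest on one further observation. The Bregman
estimate controls the dissipation weighted by time, and for $\beta\ge1/2$ this
weight is enough to control the steps relative to the slack.

\subsection{Notation}
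We write $\|\cdot\|$ for the Euclidean and spectral norms, and
$\langle A,A'\rangle=\tr(AA')$ for symmetric matrices. The derivatives of $U$ are
$U'$ and $U''$. We set $\Mo=\{U\succ0\}$ and
\[
D_h(\xi,\theta)=h(\xi)-h(\theta)-\nabla h(\theta)^\top(\xi-\theta),
\qquad \xi\in\M,\ \theta\in\Mo .
\]
A minimizer of \eqref{prob} is denoted by $\theta^*$, and $L^*=L(\theta^*)$. We
also use
\[
w_k=L(\theta_k)-L^*,\qquad t_k=1+\sum_{j<k}\tau_j,\qquad
q=\frac{1-\beta}{\beta}\quad(\beta>0).
\]
The positive constants $c,C$ may change from line to line, and $f\asymp g$ means
$cg\le f\le Cg$.

\subsection{Organization}
Section~\ref{upper} proves feasibility and the convergence rates.
Section~\ref{lower} gives the lower bounds, and Section~\ref{const} the
thresholds for constant steps. Section~\ref{example} treats the benchmark, and
Section~\ref{discuss} concludes. Two longer proofs are collected in
Appendix~\ref{proofs}.

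\section{HRGD on convex programs and theoretical results}\label{upper}

\subsection{Assumptions}\label{assum}
Fix $\beta\in[0,1)$. We assume the following.
\begin{enumerate}[label=(A\arabic*),leftmargin=*]
\item The map $U$ is $C^4$ on $\R^n$, and $\langle W,U(\cdot)\rangle$ is concave
for every $W\succeq0$. The set $\M$ is compact and $\theta_0\in\Mo$. If
$\beta=0$, then $U\prec I$ on $\M$.
\item The function $\tilde h\in C^3(\R^n)$ is convex, and
$\nabla^2h\succeq\kappa I$ on $\Mo$ for some $\kappa>0$.
\item The function $L$ is convex on $\R^n$ with a locally Lipschitz gradient. On
$\M$, the gradient is $\alpha$-Lipschitz and has norm at most $\alpha$.
\end{enumerate}
The condition $U\prec I$ can be met by scaling $U$. Since $\tr K_\beta(U)$ is
convex on $\M$, see \eqref{hess}, the choice
$\tilde h=\frac\kappa2\|\theta\|^2$ always gives (A2). Linear equality
constraints are handled by restricting the problem to the corresponding affine
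subspace, which yields the projected scheme \cite[Section~4.2]{LNTY23}.

In this section, constants depend only on $U,\tilde h,\beta,\kappa,\theta_0$ and
$\alpha$. In particular, they are uniform over all $L$ satisfying (A3).

For $\theta\in\Mo$, let $\sigma(\theta)$ be the smallest eigenvalue of
$U(\theta)$, and define
\[
\Lambda(\theta)=-K_\beta'(U(\theta)),\qquad
\omega(\theta)=\sigma(\theta)^{-\max\{\beta,1-\beta\}}.
\]
Thus $\Lambda=U^{-\beta}/\beta$ for $\beta>0$, and $\Lambda=-\ln U$ for
$\beta=0$. By (A1),
\begin{equation}\label{basic}
cI\preceq U^{-\beta}\preceq C\Lambda,\qquad
1+\|\Lambda\|+\sigma^{\beta-1}+\sigma^{-1/2}\le C\omega\qquad\text{on }\Mo.
\end{equation}
For $\xi\in\M$, concavity gives
\[
T_\xi(\theta):=U(\theta)+U'(\theta)(\xi-\theta)\succeq U(\xi)\succeq0 .
\]
Differentiating \eqref{h}, we find
\begin{equation}\label{Dexact}
D_h(\xi,\theta)=h(\xi)-h(\theta)
+\langle\Lambda(\theta),T_\xi(\theta)-U(\theta)\rangle
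-\nabla\tilde h(\theta)^\top(\xi-\theta).
\end{equation}
Both $h$ and $\langle\Lambda,U\rangle$ are bounded because $\beta<1$. Hence
\begin{equation}\label{DT}
\big|D_h(\xi,\theta)-\langle\Lambda(\theta),T_\xi(\theta)\rangle\big|\le C .
\end{equation}

\subsection{Feasibility and convergence rates}
The first lemma compares an explicit step with a mirror step.

\begin{lemma}\label{step}
There is $\Gamma_0>0$ with the following property. Let $\theta\in\Mo$ and
$d\in\R^n$, and suppose that
\[
\delta^2:=\omega(\theta)E\le\Gamma_0,\qquad E:=d^\top\nabla^2h(\theta)d .
\]
Then $\theta^+=\theta+d\in\Mo$, and $\Lambda=\Lambda(\theta)$ and
$\Lambda^+=\Lambda(\theta^+)$ satisfy $\Lambda\preceq2\Lambda^+$. The defect
\[
\chi=\nabla h(\theta^+)-\nabla h(\theta)-\nabla^2h(\theta)d
\]
satisfies $\|\chi\|\le C\delta^2\|\Lambda\|$ and, for every $\xi\in\M$,
\begin{equation}\label{defect}
\chi^\top(\theta^+-\xi)\le C\delta^2\langle\Lambda^+,T_\xi(\theta^+)\rangle
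+C\Big(\delta\sqrt{E\|\Lambda\|}+\|\Lambda\|\|d\|^2\Big)\|\theta^+-\xi\|.
\end{equation}
\end{lemma}
\begin{proof}
The quantity $\delta$ bounds the relative change of $U$, and the claims follow
from a resolvent expansion of $\Lambda$. The details are in
Appendix~\ref{pf-step}.
\end{proof}

We attach the index $k$ to these quantities when $\theta=\theta_k$ and
$d=\theta_{k+1}-\theta_k$. By \eqref{hrgd},
\begin{equation}\label{dual}
\nabla h(\theta_{k+1})-\nabla h(\theta_k)=-\tau_k\nabla L(\theta_k)+\chi_k,
\qquad E_k=-\tau_k\nabla L(\theta_k)^\top d_k .
\end{equation}
Given $\Gamma\in(0,\Gamma_0]$, we call an index $k$ \emph{$\Gamma$-regular} if
$\theta_0,\dots,\theta_k\in\Mo$ and $\sum_{j<k}\delta_j^2\le\Gamma$. The index
$0$ is always $\Gamma$-regular.

\begin{lemma}\label{apriori}
After decreasing $\Gamma_0$, there are constants $a,B,C$, independent of
$\Gamma\in(0,\Gamma_0]$, such that the following holds. Suppose that
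$\tau_j\le\kappa/\alpha$ for $j\le k$ and that $k$ is $\Gamma$-regular. Then
\begin{gather}
E_j\le2\tau_j(w_j-w_{j+1})\qquad(j<k),\label{desc}\\
D_h(\theta^*,\theta_k)+\sum_{j<k}\tau_jw_j\le C,\qquad
\sum_{j<k}t_j(w_j-w_{j+1})+t_kw_k\le B,\label{weighted}\\
\|\Lambda_k\|\le C\Big(1+\sum_{j<k}\tau_j\|\nabla L(\theta_j)\|\Big)\le a\,t_k .
\label{mult}
\end{gather}
Moreover, $k+1$ is $\Gamma$-regular provided that
\begin{equation}\label{cont}
\sum_{j<k}\tau_j\omega_j(w_j-w_{j+1})+\tau_k\omega_kw_k<\Gamma/2 .
\end{equation}
\end{lemma}
\begin{proof}
Smoothness of $L$ and $\kappa\|d_j\|^2\le E_j$ give
\[
w_{j+1}\le w_j-\frac{E_j}{\tau_j}+\frac{\alpha E_j}{2\kappa}
\le w_j-\frac{E_j}{2\tau_j},
\]
which is \eqref{desc}. The three-point identity reads
\[
D_h(\xi,\theta_{j+1})-D_h(\xi,\theta_j)
=(\nabla h(\theta_{j+1})-\nabla h(\theta_j))^\top(\theta_{j+1}-\xi)
-D_h(\theta_{j+1},\theta_j).
\]
Together with \eqref{dual}, it yields
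\begin{equation}\label{three}
D_h(\xi,\theta_{j+1})\le D_h(\xi,\theta_j)
-\tau_j\nabla L(\theta_j)^\top(\theta_j-\xi)+E_j+\chi_j^\top(\theta_{j+1}-\xi).
\end{equation}
Set $V_j=1+D_h(\xi,\theta_j)$. By \eqref{basic}, both $E_j$ and the last term of
\eqref{defect} are at most $C\delta_j^2$. Using \eqref{DT} for the other term, we
obtain
\[
(1-C\delta_j^2)V_{j+1}\le V_j-\tau_j\nabla L(\theta_j)^\top(\theta_j-\xi).
\]
Decrease $\Gamma_0$ so that $C\Gamma_0\le1/2$. The products
$\Pi_j=\prod_{i<j}(1-C\delta_i^2)$, $j\le k$, then lie in $[1/2,1]$, and
\begin{equation}\label{tele}
\Pi_kV_k+\sum_{j<k}\Pi_j\tau_j\nabla L(\theta_j)^\top(\theta_j-\xi)\le V_0\le C .
\end{equation}
For $\xi=\theta^*$, convexity of $L$ gives the first bound in \eqref{weighted}.
The second follows because its left side equals
$w_0+\sum_{j<k}\tau_jw_{j+1}$. For $\xi=\theta_0$, we have
$T_\xi\succeq\sigma(\theta_0)I$, so \eqref{DT} gives
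$\sigma(\theta_0)\|\Lambda_k\|\le V_k+C$. Now \eqref{tele} implies \eqref{mult}.

Finally, assume \eqref{cont}. If $\delta_k^2>\Gamma$, shorten the step to the
value $\tau'<\tau_k$ at which $\delta^2=\Gamma$. By Lemma~\ref{step}, the
shortened step is feasible, so its objective value is at least $L^*$. The proof
of \eqref{desc} then gives $\Gamma\le2\tau'\omega_kw_k<\Gamma$, a contradiction.
Hence $\delta_k^2\le\Gamma$ and $\theta_{k+1}\in\Mo$, and the same argument gives
$\delta_k^2\le2\tau_k\omega_kw_k$. By \eqref{desc} and \eqref{cont}, we conclude
that $\sum_{j\le k}\delta_j^2<\Gamma$.
\end{proof}

\begin{theorem}[Convergence rates]\label{rate}
Assume {\rm(A1)--(A3)}. With $a$ and $B$ from Lemma~\ref{apriori}, let
\[
\psi(t)=\begin{cases}1,&1/2\le\beta<1,\\ t^{1-q},&0<\beta<1/2,\\
e^{-at},&\beta=0.\end{cases}
\]
There is $\tau^*>0$ such that, whenever $0<\tau_k\le\tau^*\psi(t_k)$ for all $k$,
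the iterates \eqref{hrgd} stay in $\Mo$, the values $L(\theta_k)$ are
nonincreasing, and
\[
L(\theta_k)-L^*\le B/t_k .
\]
In particular, the steps $\tau_k=\tau^*\psi(t_k)$ give the following rates for
$k\ge1$.
\begin{enumerate}[label={\rm(\roman*)}]
\item If $1/2\le\beta<1$, then $w_k\le B/(\tau^*k)$, and $kw_k\to0$.
\item If $0<\beta<1/2$, then $w_k\le B(\tau^*k)^{-\beta/(1-\beta)}$.
\item If $\beta=0$, then $w_k\le aB/\ln(1+a\tau^*k)$.
\end{enumerate}
\end{theorem}
\begin{proof}
Take $\tau^*\le\kappa/\alpha$, and let $k$ be $\Gamma_0$-regular. In the three
cases of the definition of $\psi$, the weight $\omega$ equals
$\beta\|\Lambda\|$, $(\beta\|\Lambda\|)^q$ and $e^{\|\Lambda\|}$, respectively.
Thus \eqref{mult} gives $\psi(t_j)\omega_j\le Ct_j$ for $j\le k$. By
\eqref{weighted}, the left side of \eqref{cont} is at most $C\tau^*B$. Choose
$\tau^*$ so that this is less than $\Gamma_0/2$. By induction, every index is
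$\Gamma_0$-regular, and the first assertions follow from Lemma~\ref{apriori}.

In case (i), we have $t_k\ge\tau^*k$. Also, $(w_k)$ is nonincreasing and summable,
so $kw_k\to0$. In cases (ii) and (iii), convexity gives
$t_{k+1}^q\ge t_k^q+q\tau^*$ with $q>1$, and
$e^{at_{k+1}}\ge e^{at_k}+a\tau^*$, respectively. The rates follow by summation.
\end{proof}

\begin{remark}
The descent inequality \eqref{desc} alone bounds $\sum E_k$, whereas the proof of
feasibility needs $\sum\omega_kE_k$. Convexity supplies the missing factor $t_k$
through \eqref{weighted}. The resulting bound on $\omega_k$ is linear in $t_k$
exactly when $\beta\ge1/2$.
\end{remark}

\subsection{Adaptive step size with energy}
Choose $c_0\in\R$ with $L^*+c_0>0$. Set $l=\sqrt{L+c_0}$ on $\M$ and
$l^*=l(\theta^*)$. The AEPG method of \cite{LNTY23} is
\begin{equation}\label{aepgeq}
v_k=\nabla^2h(\theta_k)^{-1}\nabla l(\theta_k),\qquad
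r_{k+1}=\frac{r_k}{1+2\eta\|v_k\|^2},\qquad
\theta_{k+1}=\theta_k-2\eta r_{k+1}v_k .
\end{equation}
It has the form \eqref{hrgd}, with
\begin{equation}\label{eff}
\tau_k=\frac{\eta r_{k+1}}{l(\theta_k)},\qquad
r_k-r_{k+1}=\frac{\|\theta_{k+1}-\theta_k\|^2}{2l(\theta_k)\tau_k}.
\end{equation}

\begin{theorem}\label{aepg}
Assume {\rm(A1)--(A3)} with $1/2\le\beta<1$. Suppose that
\[
r^*:=r_0-\frac{2(l(\theta_0)-l^*)}{\kappa}>0,\qquad
0<\eta\le\frac{\tau^*l^*}{r_0}.
\]
Then the iterates \eqref{aepgeq} stay in $\Mo$, the energy satisfies
$r_k\ge r^*$, and
\[
L(\theta_k)-L^*\le\frac{B\,l(\theta_0)}{\eta r^*k}\qquad(k\ge1).
\]
\end{theorem}
\begin{proof}
If $\theta_k\in\Mo$, then $\tau_k\le\eta r_0/l^*\le\tau^*$. The induction in
Theorem~\ref{rate} therefore applies. We bound the energy as in
\cite[Lemma~2.2]{LNTY23}. By \eqref{eff} and \eqref{desc},
\[
r_k-r_{k+1}\le\frac{w_k-w_{k+1}}{\kappa\,l(\theta_k)}
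\le\frac2\kappa\big(l(\theta_k)-l(\theta_{k+1})\big).
\]
Summing gives $r_k\ge r^*$, and hence $t_k\ge k\eta r^*/l(\theta_0)$.
\end{proof}

For the default choice $r_0=l(\theta_0)$, the condition $r^*>0$ holds once $c_0$
is large.

\section{Lower bounds for arbitrary step sizes}\label{lower}

We now work on the cylinder $\{x^2+y^2\le1,\ |z|\le1\}$, with
\begin{equation}\label{hcyl}
h(x,y,z)=K(1-x^2-y^2)+K(1-z^2).
\end{equation}
We allow any kernel $K\in C^2((0,1])$ for which $\lambda=-K'$ satisfies
\begin{equation}\label{kernel}
\lambda(0^+)=\infty,\qquad K''\text{ is positive and nonincreasing},\qquad
sK''(s)\le\lambda(s).
\end{equation}
Then $\lambda$ is positive, decreasing and convex, and
$\nabla^2h\succeq2\lambda(1)I$. In this section, constants depend only on $K$.

\subsection{HRGD on a disc}
Write
\[
p_k=(x_k,y_k),\qquad u_k=1-\|p_k\|^2,\qquad\lambda_k=\lambda(u_k),\qquad
g_k=-\nabla_pL(\theta_k).
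\]
The Hessian of \eqref{hcyl} is block diagonal, with $p$-block
$2\lambda I+4K''pp^\top$. Inverting this block, we find that a strictly feasible
step satisfies
\begin{align}
p_{k+1}&=(1-a_k)p_k+\frac{\tau_k}{2\lambda_k}g_k,\qquad
a_k=\frac{\tau_k}{\lambda_k}\cdot
\frac{p_k^\top g_k}{\lambda_k/K''(u_k)+2\|p_k\|^2},\label{pstep}\\
u_k-u_{k+1}&=\frac{a_k\lambda_k}{K''(u_k)}+\|p_{k+1}-p_k\|^2 .\label{ustep}
\end{align}
By convexity of $\lambda$,
\begin{equation}\label{lstep}
\lambda_{k+1}\ge(1+a_k)\lambda_k+K''(u_k)\|p_{k+1}-p_k\|^2 .
\end{equation}
These formulas, and the next lemma, also hold on the disc without the variable
$z$.

\begin{lemma}\label{disc}
Suppose that $-\nabla_pL=(\phi,1)$, where $|\phi|\le1/2$ on the feasible set. Let
$|x_0|\le y_0/2$ and $\|p_0\|\ge1/2$. Put $\phi_k=\phi(\theta_k)$ and
$\rho_k=x_k/y_k$. For arbitrary positive step sizes, the following hold as long
as the iterates are strictly feasible.
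\begin{enumerate}[label={\rm(\roman*)}]
\item We have $y_k\ge2/5$ and $0<a_k<1$, and $\rho_{k+1}$ lies between $\rho_k$
and $\phi_k$.
\item We have $a_k\lambda_k\asymp\tau_k$ and $\lambda_k\ge ct_k$.
\item The step obeys
\[
\Big(\frac{\tau_k(\rho_k-\phi_k)}{5\lambda_k}\Big)^2
\le\|p_{k+1}-p_k\|^2\le u_k-u_{k+1}.
\]
\end{enumerate}
\end{lemma}
\begin{proof}
Assume inductively that $|x_k|\le y_k/2$ and $\|p_k\|\ge1/2$. Then $y_k\ge2/5$
and $3/10\le p_k^\top g_k\le5/4$, so $a_k>0$. Since $u_{k+1}>0$, identity
\eqref{ustep} gives
\[
a_k<u_kK''(u_k)/\lambda_k\le1,\qquad \|p_{k+1}\|\ge\|p_k\|.
\]
Thus $p_{k+1}$ is a positive combination of $p_k$ and $g_k$. This proves (i) and
closes the induction.

Next, $\lambda(u)=\lambda(1)+\int_u^1K''\le\lambda(1)+K''(u)$, so $\lambda/K''$
is bounded. Hence $a_k\lambda_k\asymp\tau_k$, and \eqref{lstep} gives (ii). For
(iii), use \eqref{ustep} and
\[
\|p_{k+1}-p_k\|\ge|\det(p_k,p_{k+1}-p_k)|
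=\frac{\tau_ky_k}{2\lambda_k}|\rho_k-\phi_k| .\qedhere
\]
\end{proof}

\subsection{A hard family of quadratics}
By Lemma~\ref{disc}(i), the slope $\rho_k$ cannot overshoot its target $\phi_k$.
We let a slow variable move this target, so that part of the motion must take
place after the slack has become small.

\begin{theorem}[Lower bound]\label{lb}
Let $K$ satisfy \eqref{kernel}. For $0<\epsilon\le1$, consider
\[
L(x,y,z)=-y+\tfrac18(\sqrt\epsilon\,z-x)^2-\epsilon z,\qquad
\theta_0=(0,\tfrac12,0).
\]
Suppose that \eqref{hrgd}, with $h$ as in \eqref{hcyl} and any positive step
sizes, produces strictly feasible $\theta_1,\dots,\theta_N$ with
$L(\theta_N)-L^*\le\epsilon/200$. Then
\begin{equation}\label{lbeq}
\lambda\Big(\frac{\epsilon}{400N}\Big)\ge\frac c\epsilon .
\end{equation}
\end{theorem}
\begin{proof}
Lemma~\ref{disc} applies with $\phi=(\sqrt\epsilon z-x)/4$. Also,
$-\partial_zL=\epsilon-\sqrt\epsilon\phi$. If $0\le\rho_k\le\sqrt\epsilon z_k/4$,
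then $0\le x_k\le\rho_k$, and hence $0\le\phi_k\le\sqrt\epsilon z_k/4$. By
induction,
\begin{equation}\label{lag}
0\le x_{k+1}\le\rho_{k+1}\le\frac{\sqrt\epsilon z_k}4,\qquad
0<z_{k+1}-z_k\le\frac{\epsilon\tau_k}{2\lambda(1)}.
\end{equation}

We next locate the accurate points. At a feasible point with
$x=\sqrt\epsilon X$ and $X\ge0$, the inequalities $y\le1-x^2/2$ and $z\le1$ give
\[
L+1\ge\epsilon\Big(\frac{X^2}2+\frac{(z-X)^2}8-z\Big)
\ge\epsilon\Big(\frac58\big(X-\tfrac15\big)^2-\frac9{10}\Big).
\]
The feasible point with $x=\sqrt\epsilon/5$, $y=\sqrt{1-x^2}$ and $z=1$ shows that
$L^*+1\le-9\epsilon/10+\epsilon^2/1250$. If $X\le1/10$, the error is therefore at
least $\epsilon(1/160-1/1250)>\epsilon/200$. Thus $x_N>\sqrt\epsilon/10$, and
\eqref{lag} gives $z_{N-1}>2/5$.

Let $j$ be the first index with $z_j\ge1/5$. Then $1\le j<N$. By \eqref{lag}, we
have $x_j<\sqrt\epsilon/20$ and $t_j\ge c/\epsilon$. The Cauchy--Schwarz
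inequality and Lemma~\ref{disc}(iii) yield
\[
\frac\epsilon{400}\le(x_N-x_j)^2\le N\sum_{k=j}^{N-1}\|p_{k+1}-p_k\|^2\le Nu_j .
\]
Since $\lambda$ is decreasing and $\lambda(u_j)\ge ct_j$, this proves
\eqref{lbeq}.
\end{proof}

The cylinder has the form \eqref{prob} with either of the maps
\begin{equation}\label{twoU}
U=\frac13\diag(1-x^2-y^2,\,1-z^2),\qquad
U=\frac14\diag\left(\begin{pmatrix}1+y&x\\x&1-y\end{pmatrix},\,1+z,\,1-z\right).
\end{equation}
Fix one of them, and take $\tilde h=0$ and $\theta_0=(0,\frac12,0)$. Let
$N(\epsilon)$ be the least $N$ with the following property: for every $L$
satisfying (A3) with $\alpha=2$, some positive step sizes give strictly feasible
iterates and $w_k\le\epsilon$ for some $k\le N$.

\begin{corollary}\label{sharp}
As $\epsilon\to0$,
\[
N(\epsilon)\asymp\epsilon^{-(1-\beta)/\beta}\quad(0<\beta\le1/2),\qquad
\ln N(\epsilon)\asymp\frac1\epsilon\quad(\beta=0).
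\]
For $1/2<\beta<1$, we have
$c\,\epsilon^{-(1-\beta)/\beta}\le N(\epsilon)\le C/\epsilon$.
\end{corollary}
\begin{proof}
For the first map in \eqref{twoU}, the function $h$ has the form \eqref{hcyl}
with $K(s)=K_\beta(s/3)$, which satisfies \eqref{kernel}. For the second, it has
that form with $K(s)=K_\beta(e_+)+K_\beta(e_-)$, where
$e_\pm=(1\pm\sqrt{1-s})/4$. Using the measure $\nu$ in \eqref{rep}, we compute
\[
\lambda(s)=\frac{K_\beta'(e_+)-K_\beta'(e_-)}{16(e_+-e_-)}
=\int_0^\infty\frac{d\nu(r)}{s+8r+16r^2},
\]
and \eqref{kernel} follows. In both cases, as $s\to0$, we have
$\lambda(s)\asymp s^{-\beta}$ for $\beta>0$ and $\lambda(s)\asymp\ln(1/s)$ for
$\beta=0$.

Assumptions (A1) and (A2) hold, so Theorem~\ref{rate} gives the upper bounds. The
objectives in Theorem~\ref{lb} satisfy (A3) with $\alpha=2$. Applying
\eqref{lbeq} with $200\epsilon$ in place of $\epsilon$ gives the lower bounds.
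\end{proof}

\begin{remark}
The second map in \eqref{twoU} is affine and has trace one. For $\beta=0$, the
function $h$ is then the negative von Neumann entropy of a $4\times4$ density
matrix, up to a constant. With this potential, mirror descent needs
$O(1/\epsilon)$ iterations. Natural gradient descent in the matrix entries needs
$e^{c/\epsilon}$ iterations in the worst case, whatever its step sizes.
\end{remark}

\section{Constant step sizes}\label{const}

The objective in Theorem~\ref{lb} depends on $\epsilon$. We now fix the program
and let the step depend on it. We say that \emph{constant steps succeed} on a
program, with its given $h$ and $\theta_0$, if for every sufficiently small
$\tau>0$ the iterates \eqref{hrgd} with $\tau_k=\tau$ stay in $\Mo$ and satisfy
$L(\theta_k)\to L^*$.

\begin{theorem}[Thresholds]\label{thresh}
Let $0\le\beta<1$.
\begin{enumerate}[label={\rm(\roman*)}]
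\item Constant steps succeed on every program satisfying {\rm(A1)--(A3)} if and
only if $\beta\ge1/2$.
\item Constant steps succeed on every such program with $m=1$ and
$\nabla^2U\prec0$ on $\M$ if and only if $\beta>1/3$.
\end{enumerate}
In both positive cases, $L(\theta_k)-L^*=O(1/k)$.
\end{theorem}
\begin{proof}
Sufficiency for $\beta\ge1/2$ is Theorem~\ref{rate}. Sufficiency in (ii) for
$1/3<\beta<1/2$ is proved in Appendix~\ref{pf-third}. Here we give the two
counterexamples. Both use $K(s)=K_\beta(s/3)$, and constants may depend on
$\tau$.

\emph{Failure on the disc for $\beta\le1/3$.} Let $U=(1-x^2-y^2)/3$,
$\tilde h=0$, $L=-y$ and $p_0=(\frac14,\frac12)$. Suppose that, for some
$\tau>0$, all iterates are strictly feasible. Lemma~\ref{disc} applies with
$\phi=0$ and gives
\[
x_{k+1}=(1-a_k)x_k>0,\qquad a_k\le C/\lambda_k\le C/(k+1).
\]
Set $J_k=\lambda_kx_k$ and $b_k=K''(u_k)\|p_{k+1}-p_k\|^2/\lambda_k$. Since
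$\beta\le1/3$, we have $K''\ge c\lambda^4$ on $(0,1]$. By Lemma~\ref{disc}(iii)
and \eqref{kernel},
\[
cJ_k^2/\lambda_k\le b_k\le1 .
\]
From \eqref{lstep}, we obtain $J_{k+1}\ge J_k(1-a_k^2)(1+b_k/2)$.

The products $\Pi_k=\prod_{j<k}(1-a_j^2)^2$ are bounded away from zero. As
$(1+b/2)^{-2}\le1-b/2$ for $0\le b\le1$, it follows that
\[
\frac{\Pi_{k+1}}{J_{k+1}^2}\le\frac{\Pi_k}{J_k^2}\Big(1-\frac{b_k}2\Big)
\le\frac{\Pi_k}{J_k^2}-\frac c{\lambda_k}.
\]
Hence $\sum1/\lambda_k<\infty$. Therefore $\sum a_k<\infty$ and $x_k\ge c$. Now
Lemma~\ref{disc}(iii) gives $u_k\lambda_k^2\ge c$. This is impossible, because
$u_k\to0$ and $s\lambda(s)^2\to0$ as $s\to0$. Thus every constant step
eventually leaves $\Mo$.

\emph{Failure on the cylinder for $1/3<\beta<1/2$.} Here $q>1$, so we can choose
an integer $\ell\ge2$ with $\ell/(\ell-1)<q$. Take the first map in
\eqref{twoU}, $\tilde h=0$, and
\[
L=-y+\tfrac18\big((z_+)^\ell-x\big)_+^2,\qquad
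\theta_0=(0,\tfrac12,\tfrac12),
\]
where $z_+=\max\{z,0\}$. This objective satisfies (A3), with $L^*=-1$.
Lemma~\ref{disc} applies with $\phi=\frac14((z_+)^\ell-x)_+$, and it gives
$x_k\ge0$.

Suppose that all iterates are strictly feasible and that $L(\theta_k)\to-1$.
Then $x_k\to0$. Lemma~\ref{disc}(ii) gives $u_k\le Ck^{-1-q}$, and hence
\[
\sum_{j=k}^{2k-1}\|p_{j+1}-p_j\|\le\sqrt{ku_k}\le Ck^{-q/2}.
\]
Summing over dyadic blocks, we find $x_k\le\rho_k\le Ck^{-q/2}$. Also, by
Lemma~\ref{disc}(iii),
\[
\sum_{j\ge k}(\rho_j-\phi_j)^2\le C\sum_{j\ge k}\lambda_j^2(u_j-u_{j+1})
\le C\int_0^{u_k}\lambda(s)^2\,ds\le Ck^{1-q}.
\]
Thus some $j\in[k,2k)$ has $\phi_j\le Cj^{-q/2}$. Consequently,
\begin{equation}\label{fast}
((z_j)_+)^\ell\le4\phi_j+x_j\le Cj^{-q/2}\qquad\text{for infinitely many }j.
\end{equation}

On the other hand, $0\le\partial_zL\le\ell z^{2\ell-1}/4$ when $z>0$ and
$x\ge0$. If $\tau\le4\lambda(1)/\ell$, then by induction
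\[
z_{k+1}\ge z_k\Big(1-\frac{\tau\ell}{8\lambda(1)}z_k^{2\ell-2}\Big)
\ge\frac{z_k}2>0 .
\]
It follows that $z_{k+1}^{2-2\ell}\le z_k^{2-2\ell}+C$, and so
$z_k^\ell\ge ck^{-\ell/(2\ell-2)}$. By the choice of $\ell$, this contradicts
\eqref{fast}.
\end{proof}

\section{The entropy kernel on a benchmark}\label{example}

The first test problem in \cite[Section~6.1.1]{LNTY23} becomes, after a
translation and a relabeling of the coordinates,
\begin{equation}\label{test}
\min_{x^2+y^2\le1}L(x,y)=\gamma x^2+(y-\tfrac32)^2,\qquad h=K_0(1-x^2-y^2),
\end{equation}
with $\gamma>0$. Its solution is $(0,1)$. The Hessian of $h$ is invertible except
at the origin.

The algorithm in \cite[Section~3.2]{LNTY23} protects feasibility by replacing
$\eta$ in \eqref{aepgeq} with a value $\eta_k\in(0,\eta^*]$. We read its line
search as the usual fraction-to-the-boundary rule: $\eta_k$ is the largest such
value for which $u_{k+1}\ge\epsilon_0u_k$, where $0<\epsilon_0<1$. We use only the
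following consequence of this rule:
\begin{equation}\label{ls}
\text{for each }k,\quad\eta_k=\eta^*\quad\text{or}\quad u_{k+1}=\epsilon_0u_k .
\end{equation}

\begin{theorem}\label{bench}
Let $(p_k)$ be an infinite, strictly feasible sequence generated by \eqref{hrgd}
for \eqref{test}, and suppose that $x_k\ne0$ for all $k$.
\begin{enumerate}[label={\rm(\roman*)}]
\item For any positive step sizes, if $L(p_k)\to L^*$, then there is $C>0$ such
that $L(p_k)-L^*\ge(\ln k)^{-C}$ for all large $k$.
\item If the steps come from AEPG with \eqref{ls}, for any $\eta^*>0$ and
$r_0>0$, then $L(p_k)$ does not converge to $L^*$.
\end{enumerate}
\end{theorem}
\begin{proof}
Assume that $L(p_k)\to L^*$, so that $p_k\to(0,1)$. We consider only large $k$
and let the constants depend on the sequence. Formulas
\eqref{pstep}--\eqref{lstep} hold with $\lambda_k=\ln(1/u_k)\to\infty$ and
$g_k=(-2\gamma x_k,3-2y_k)$.

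(i) By \eqref{pstep}, $a_k\lambda_k=(\frac12+o(1))\tau_k$. By \eqref{ustep},
$a_k\lambda_k<1$. Hence $\tau_k\le3$, and \eqref{lstep} shows that $\lambda_k$ is
increasing with $\lambda_k\ge ct_k$. Moreover,
\[
x_{k+1}=\Big(1-\big(\gamma+\tfrac12+o(1)\big)\frac{\tau_k}{\lambda_k}\Big)x_k .
\]
Since $\tau_k/\lambda_k\to0$ and $\tau_k/\lambda_k\le C\ln(t_{k+1}/t_k)$, we
obtain
\begin{equation}\label{poly}
|x_k|\ge c\,t_k^{-C},\qquad\|p_{k+1}-p_k\|\ge c\,\tau_k\lambda_k^{-C}.
\end{equation}
But $\|p_{k+1}-p_k\|^2\le u_k=e^{-\lambda_k}$, and therefore
\begin{equation}\label{tiny}
\tau_k\le Ce^{-\lambda_k/3}\le Ce^{-ct_k}.
\end{equation}
Thus $e^{ct_{k+1}}-e^{ct_k}\le C$, and $t_k\le C\ln k$. The claim follows from
\eqref{poly} and $L(p_k)-L^*\ge\gamma x_k^2$.

(ii) We show that $\sum\tau_k<\infty$. By \eqref{poly}, this contradicts
$x_k\to0$. Each step with $u_{k+1}=\epsilon_0u_k$ increases $\lambda_k$ by
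$\ln(1/\epsilon_0)$, so these steps have a finite sum by \eqref{tiny}.

For a step with $\eta_k=\eta^*$, we have $r_k\asymp r_{k+1}\asymp\tau_k$, because
$v_k$ is bounded. By \eqref{eff}, \eqref{poly} and \eqref{tiny},
\[
r_k-r_{k+1}\ge c\,\tau_k\lambda_k^{-C}\ge c\,\tau_k^{3/2}
\ge c\,\tau_k\sqrt{r_k}.
\]
Hence $\tau_k\le C(\sqrt{r_k}-\sqrt{r_{k+1}})$. Since $(r_k)$ is nonincreasing,
these steps also have a finite sum.
\end{proof}

\begin{remark}
Theorem~\ref{bench} is an asymptotic statement in exact arithmetic. It does not
prevent a tuned run from passing close enough to the axis $x=0$ to meet a fixed
tolerance. If $K_0$ in \eqref{test} is replaced by $K_{1/2}(s)=-4\sqrt s$, then
Theorem~\ref{aepg} applies, and under its conditions no line search is needed.
\end{remark}

\section{Discussion}\label{discuss}

For the flow and for mirror descent, all kernels in \eqref{h} give the same
worst-case order of guarantee. For the explicit scheme on a curved set, the speed
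at which $K'$ blows up matters. Under (A1)--(A3), the square root is the least
singular kernel in the family that always retains the rate $O(1/k)$. Below this
threshold, no step size rule recovers that rate in the worst case. For the
entropy, the loss is exponential.

Several questions remain open. For $1/2<\beta<1$, Corollary~\ref{sharp} leaves a
gap between the two bounds when long steps are allowed. Our step bound $\tau^*$
depends on the problem constants and on the initial slack, and a rule that finds
it automatically would be useful. The lower bounds concern the direction in
\eqref{hrgd}, so they do not cover momentum or centering corrections. Finally,
our upper bounds concern objective values and use the convexity of $L$ in an
essential way.

\appendix

\section{Technical proofs}\label{proofs}

\subsection{Proof of Lemma~\ref{step}}\label{pf-step}
By scaling, there is $c_\beta>0$ such that
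\begin{equation}\label{rep}
K_\beta''(s)=\int_0^\infty\frac{d\nu(r)}{(s+r)^2},\qquad
d\nu(r)=c_\beta r^{-\beta}\,dr .
\end{equation}
Integrating in $s$ and applying the spectral theorem, we obtain
\begin{equation}\label{repM}
K_\beta'(A)-K_\beta'(A')=\int_0^\infty\big[(A'+rI)^{-1}-(A+rI)^{-1}\big]\,d\nu(r)
\qquad(A,A'\succ0).
\end{equation}
Let $A=U(\theta)$ and $A_r=A+rI$. The derivative of $K_\beta'$ at $A$ is the
linear map
\[
\Phi(X)=\int_0^\infty A_r^{-1}XA_r^{-1}\,d\nu(r).
\]
This map preserves the semidefinite order, and
$\Phi(A)=A^{-\beta}\preceq C\Lambda$. Put $P=U'(\theta)d$ and
$S=-U''(\theta)[d,d]\succeq0$. For every $e\in\R^n$,
\begin{align}
\nabla h(\theta)^\top e&=-\langle\Lambda,U'(\theta)e\rangle
+\nabla\tilde h(\theta)^\top e,\label{grad}\\
e^\top\nabla^2h(\theta)d&=\langle\Phi(P),U'(\theta)e\rangle
-\langle\Lambda,U''(\theta)[d,e]\rangle+e^\top\nabla^2\tilde h(\theta)d .
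\label{hess}
\end{align}
For $e=d$, all three terms in \eqref{hess} are nonnegative, so each is at most
$E$.

\emph{Step 1: relative change of the constraint.} Let $A$ have eigenvalues
$s_1,\dots,s_m\ge\sigma$. Since $s_i/(s_i+r)\ge\sigma/(\sigma+r)$, a computation
in an eigenbasis gives
\[
E\ge\langle\Phi(P),P\rangle
=\sum_{i,j}\int_0^\infty\frac{P_{ij}^2\,d\nu(r)}{(s_i+r)(s_j+r)}
\ge\sigma^{1-\beta}\sum_{i,j}\frac{P_{ij}^2}{s_is_j}.
\]
Also,
$\tr(A^{-1}S)\le\sigma^{\beta-1}\langle A^{-\beta},S\rangle\le C\sigma^{\beta-1}E$.
By \eqref{basic}, these two bounds imply
\begin{equation}\label{PS}
\pm P\preceq C\delta A,\qquad S\preceq C\delta^2A .
\end{equation}

For small $\Gamma_0$, we have $\|d\|\le1$. By concavity, the matrices
$Q_\pm=A\pm P-U(\theta\pm d)$ are positive semidefinite. The cubic Taylor terms
cancel in their sum, so $Q_++Q_-=S+O(\|d\|^4)$. Moreover,
$\|d\|^4\le CE^2\le C\delta^4\sigma$ by \eqref{basic}. Therefore
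\begin{equation}\label{Q}
0\preceq Q_+\preceq S+C\delta^4\sigma I\preceq C\delta^2A .
\end{equation}
The increment $\Delta=U(\theta^+)-A=P-Q_+$ thus satisfies
$\pm\Delta\preceq C\delta A\preceq A/2$ for small $\Gamma_0$. In particular,
$\theta^+\in\Mo$.

\emph{Step 2: change of $\Lambda$.} We use the identity
\[
(A_r+\Delta)^{-1}=A_r^{-1}-A_r^{-1}\Delta A_r^{-1}
+A_r^{-1}\Delta(A_r+\Delta)^{-1}\Delta A_r^{-1}.
\]
Since $A_r+\Delta\succeq A/2$,
\[
0\preceq\Delta(A_r+\Delta)^{-1}\Delta\preceq2\Delta A^{-1}\Delta
\preceq C\delta^2A .
\]
Substituting into \eqref{repM}, and using \eqref{PS} and \eqref{Q}, we get
\begin{equation}\label{Lam}
\Lambda^+=\Lambda-\Phi(P)+R,\qquad0\preceq R\preceq C\delta^2\Lambda,\qquad
\pm\Phi(P)\preceq C\delta\Lambda .
\end{equation}
Hence $\Lambda\preceq2\Lambda^+$ for small $\Gamma_0$.

\emph{Step 3: the defect.} Combine \eqref{grad}, \eqref{hess} and \eqref{Lam}
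with the Taylor expansions of $U'$ and $\nabla\tilde h$. This gives
\[
\chi^\top e=-\langle R,U'(\theta^+)e\rangle
+\langle\Phi(P),U''(\theta)[d,e]\rangle+O\big(\|\Lambda\|\|d\|^2\|e\|\big).
\]
By \eqref{Lam}, $\Phi(P)$ is the difference of two matrices $W$ with
$0\preceq W\preceq C\delta\Lambda$. For each of them, the bilinear form
$-\langle W,U''(\theta)[\cdot,\cdot]\rangle$ is positive semidefinite. The
Cauchy--Schwarz inequality gives
\[
|\langle W,U''(\theta)[d,e]\rangle|
\le\langle W,S\rangle^{1/2}\langle W,-U''(\theta)[e,e]\rangle^{1/2}
\le C\delta\sqrt{E\|\Lambda\|}\,\|e\| .
\]
Consequently,
\begin{equation}\label{chi}
\big|\chi^\top e+\langle R,U'(\theta^+)e\rangle\big|
\le C\Big(\delta\sqrt{E\|\Lambda\|}+\|\Lambda\|\|d\|^2\Big)\|e\|
\le C\delta^2\|e\| .
\end{equation}
Since $\|\Lambda\|\ge c$, this proves $\|\chi\|\le C\delta^2\|\Lambda\|$.
Finally, take $e=\theta^+-\xi$. Then
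\[
-\langle R,U'(\theta^+)e\rangle=\langle R,T_\xi(\theta^+)-U(\theta^+)\rangle
\le\langle R,T_\xi(\theta^+)\rangle
\le C\delta^2\langle\Lambda^+,T_\xi(\theta^+)\rangle,
\]
and \eqref{chi} yields \eqref{defect}. \qed

\subsection{Proof of sufficiency in Theorem~\ref{thresh}(ii)}\label{pf-third}
Let $m=1$, $\nabla^2U\prec0$ on $\M$, and $1/3<\beta<1/2$. Then $1<q<2$, the
quantity $\Lambda$ is a scalar, and $\omega=(\beta\Lambda)^q$. Take
$\tau_k=\tau\le\min\{1,\kappa/\alpha\}$. Constants may now depend on $L$, but not
on $\tau$ or $k$.

We find $\Gamma\in(0,\Gamma_0]$ and $B'$ such that every $\Gamma$-regular index
$k$ satisfies
\begin{equation}\label{goal}
\sum_{j<k}\omega_j(w_j-w_{j+1})+\omega_kw_k\le B'.
\end{equation}
For $\tau<\Gamma/(2B')$, Lemma~\ref{apriori} then shows that all indices are
$\Gamma$-regular and that $w_k\le B/t_k$, as required.

\emph{Case 1: $\nabla L(\theta^*)=0$.} Here $\theta^*$ minimizes $L$ on $\R^n$.
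The descent inequality for a short gradient step therefore gives
$\|\nabla L\|^2\le C(L-L^*)$ on $\M$. By \eqref{mult}, \eqref{weighted} and the
Cauchy--Schwarz inequality, $\Lambda_j\le C\sqrt{t_j}$. Thus $\omega_j\le Ct_j$,
and \eqref{goal} follows from \eqref{weighted} with $\Gamma=\Gamma_0$.

\emph{Case 2: $\nabla L(\theta^*)\ne0$.} The optimality conditions give
$U(\theta^*)=0$ and $\nabla L(\theta^*)=\mu\nabla U(\theta^*)$ with $\mu>0$. Set
\[
G(\theta)=\nabla U(\theta^*)^\top(\theta-\theta^*),\qquad T=T_{\theta^*},\qquad
D_j=D_h(\theta^*,\theta_j).
\]
By strong concavity, $G-U$ and $T$ are both comparable to
$\|\theta-\theta^*\|^2$ on $\M$. They differ by $O(\|\theta-\theta^*\|^3)$.
Convexity and smoothness of $L$ give $\mu G\le L-L^*\le CG$. By \eqref{Dexact},
\begin{equation}\label{Dscalar}
D_h(\theta^*,\theta)=\Lambda(\theta)\Big(T(\theta)+\frac{U(\theta)}q\Big)
+D_{\tilde h}(\theta^*,\theta).
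\end{equation}
Since $q>1$, it follows that
\begin{equation}\label{Dw}
c\Lambda_jw_j\le D_j\le
\Big((1+C\|\theta_j-\theta^*\|)\Lambda_j+C\Big)\frac{w_j}\mu .
\end{equation}

Let $k$ be $\Gamma$-regular and $j\le k$. Until $\Gamma$ is fixed below,
constants do not depend on it. By \eqref{weighted},
$\|\theta_j-\theta^*\|\le Ct_j^{-1/2}$. Together with \eqref{mult} and
Lemma~\ref{step}, this gives
\begin{gather*}
\nabla h(\theta_j)=-\Lambda_j\nabla U(\theta^*)+O(\sqrt{t_j}),\qquad
\sum_{i<j}\|\chi_i\|\le C\Gamma t_j,\\
\sum_{i<j}\tau\nabla L(\theta_i)=\mu t_j\nabla U(\theta^*)+O(\sqrt{t_j}).
\end{gather*}
Summing \eqref{dual} and using $\nabla U(\theta^*)\ne0$, we obtain
\begin{equation}\label{Lt}
|\Lambda_j-\mu t_j|\le C\sqrt{t_j}+C\Gamma t_j .
\end{equation}

Next we sharpen the Bregman inequality for $j<k$. Strong concavity, \eqref{hess}
and \eqref{Dscalar} give
\[
\Lambda_j\|d_j\|^2\le CE_j,\qquad
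\Lambda_j\|\theta_{j+1}-\theta^*\|^2\le C\Lambda_{j+1}T(\theta_{j+1})\le CD_{j+1}.
\]
Hence the right side of \eqref{defect}, with $\xi=\theta^*$, is at most
$C(\delta_j^2D_{j+1}+E_j)$. By \eqref{three} and \eqref{desc}, there is $C_1$
such that $Y_j=D_j+C_1\tau w_j$ satisfies
\begin{equation}\label{Y}
(1-C_1\delta_j^2)Y_{j+1}\le Y_j-\tau w_j .
\end{equation}
Also, \eqref{Dw} and \eqref{Lt} give $Y_j\le(1+C\Gamma+Ct_j^{-1/2})t_jw_j$.

Since $q<2$, we can fix $\vartheta\in(q-1,1)$. Choose $\Gamma\le1/(2C_1)$ small
and $\bar t$ large, so that $\vartheta Y_j\le t_jw_j$ and $\Lambda_j\ge\mu t_j/2$
whenever $t_j\ge\bar t$. For these $j$, inequality \eqref{Y} yields
\[
(1-C_1\delta_j^2)Y_{j+1}\le\Big(1-\frac{\vartheta\tau}{t_j}\Big)Y_j
\le\Big(\frac{t_j}{t_{j+1}}\Big)^{\vartheta}Y_j .
\]
By \eqref{weighted}, the $Y_j$ are bounded, and so $Y_j\le Ct_j^{-\vartheta}$ for
all $j\le k$. The left inequality in \eqref{Dw} now gives
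$w_j\le Ct_j^{-1-\vartheta}$.

Finally, $\omega_j\le Ct_j^q$ by \eqref{mult}. Summation by parts bounds the left
side of \eqref{goal} by
\[
C\Big(w_0+\sum_{j=1}^k(t_j^q-t_{j-1}^q)w_j\Big)
\le C+C\sum_{j\ge1}\tau\,t_j^{q-2-\vartheta}\le C,
\]
because $q-2-\vartheta<-1$. This proves \eqref{goal}. \qed

\end{document}
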